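# Offline Multi-Action Policy Learning: Exact Constants and Worst-Case Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who learns a treatment rule from logged data would like to know whether another algorithm could have managed with less data. Zhou, Athey and Wager (2018) proposed the doubly robust learner CAIPWL, whose regret has the optimal order $n^{-1/2}$. We determine how much room remains in the constant. For decision trees with $m$ leaves, $p$ features and $d$ actions, we find the leading term of the minimax regret as $pd\to\infty$ and show that CAIPWL attains it. The constant is exact when $d\ge m$, when $d$ divides $m$, when $m\le4$, and when $m\to\infty$. Otherwise it is determined to within 2%. For $d\ge m$ it has a phase transition at $p=d^m$. We then allow arbitrary policy classes and compare learners locally around each distribution. CAIPWL never needs more than $\varphi^5\approx11.09$ times as many observations as the best learner, where $\varphi$ is the golden ratio. A class of policies with treatment quotas shows that this factor is sharp as the number of actions grows.

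## 1. Introduction

Rules that assign one of several treatments on the basis of individual characteristics are often learned from past data. Several practical decisions about such rules depend on the constant in the regret:

- *Trial design.* The required sample size is proportional to the square of the constant.
- *Choice of policy class.* Adding features or treatments to a tree leaves the rate in $n$ unchanged, so their statistical cost appears only in the constant.
- *Choice of algorithm.* Two rate-optimal learners may need very different amounts of data.

Zhou, Athey and Wager (2018), hereafter ZAW, study cross-fitted augmented inverse propensity weighted learning (CAIPWL). They state a regret bound with leading term $54.4\sqrt2\,\kappa(\Pi)\sqrt{V_*/n}$. Here $\kappa(\Pi)$ is an entropy integral of the policy class, and $V_*$ is the largest second moment of a comparison between two policies. They specialize the bound to trees and remark that its constants are not tight. This leads to our main question: how much can be gained over CAIPWL, by a better analysis or by a different algorithm?

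### 1.1. Our Contributions

Our first result concerns trees. Consider a balanced experiment with outcomes in $[-1,1]$ and at least as many actions as leaves. As $pd\to\infty$, throughout the range of sample sizes in which the following expression vanishes, the minimax regret is asymptotic to

$$
\sqrt{\frac{2d}{n}}\times\begin{cases}\sqrt{(m-1)\log p+m\log d},&p\le d^m,\\[3pt] \sqrt{\log d}+\dfrac{m-1}{\sqrt m}\sqrt{\log p},&p>d^m.\end{cases}
$$

Theorem 1 also covers fewer actions, growing depth and estimated propensities, and its upper bound is for CAIPWL itself. The lower bound holds even when the propensities are known, the best of all policies is a tree, and the learner may return a policy that is not a tree.

Our second result concerns every class with finite entropy integral and every distribution. Theorem 2 shows that the local worst-case regret of CAIPWL is at most $\varphi^{5/2}\approx3.33$ times the local minimax regret. It also gives, for each $d$, an example in which the ratio is at least $\varphi^{5/2}-O(1/d)$.

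### 1.2. Related Work

Kitagawa and Tetenov (2018) and Athey and Wager (2021) prove lower bounds for two actions in terms of the VC dimension. Zhan et al. (2021) use the Natarajan dimension for several actions. Xu et al. (2026) study the statistical optimality of optimal classification and regression trees, and Di et al. (2026) characterize rates for offline bandits. These works concern rates rather than leading constants.

Sharp constants are known for unrestricted binary decisions (Stoye 2009, Hirano and Porter 2009, Kontorovich and Pinelis 2019). For several treatments without a restricted class, Manski and Tetenov (2016) bound the regret of the empirical success rule, and Joo (2025) studies the minimax rule in the Gaussian limit. Fang et al. (2025) develop efficiency theory for smooth penalized rules. Yang and Yuan (2026) show that sample average approximation attains the local minimax constant at smooth instances of linear stochastic optimization. Gupta and Rusmevichientong (2021) show that it can be suboptimal when there are many noisy coefficients. We are not aware of an earlier determination of either constant found here.

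Our proofs borrow several ideas. The two regimes for trees mirror those of generalized random energy models (Derrida 1985, Bolthausen and Kistler 2006). The tree lower bound combines a likelihood-ratio converse (Verdú and Han 1994) with the subset conditions of multiple-access resolvability (Steinberg 1998). The normal-prior calculation in Section 5 is classical (Raiffa and Schlaifer 1961), and our example exploits the optimizer's curse (Smith and Winkler 2006). Its analysis uses an analogue of Stam's (1959) inequality for the normal-scores functional of Chernoff and Savage (1958). We prove that inequality with the heat-flow transformation of Borell (2003).

## 2. Problem Setup

We identify the $d\ge2$ actions with the standard basis vectors of $\mathbb R^d$. The data are $n$ iid copies of $O=(X,A,Y)$, where $Y=Y(A)$. Write $e_a(x)=\mathbf P[A=a\mid X=x]$ and $\mu_a(x)=\mathbf E[Y(a)\mid X=x]$.

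**Assumption 1.** The potential outcomes are independent of $A$ given $X$. Moreover, $e_a(x)\ge\eta>0$ and $|Y(a)|\le1$.

We call a distribution a *balanced experiment* if $e_a\equiv1/d$. A policy $\pi$ has value $Q(\pi)=\mathbf E\langle\pi(X),\mu(X)\rangle$ and regret $R(\pi)=\sup_{\Pi}Q-Q(\pi)$. The class $\Pi$ consists of deterministic policies and contains a countable subclass that is dense under pointwise convergence. Learners may randomize.

**Definition 1.** $N_H(\epsilon,\Pi)$ is the largest $\epsilon$-covering number of $\Pi$ in the distance $\nu(\pi\ne\pi')$, over finitely supported probability measures $\nu$. The entropy integral is $\kappa(\Pi)=\int_0^1\sqrt{\log N_H(\epsilon^2,\Pi)}\,d\epsilon$.

Throughout, $\mathbb P_n$ is the empirical measure, $\Phi$ is the standard normal distribution function, $\|\cdot\|$ is the Euclidean norm, and $C$ is an absolute constant that may change between occurrences.

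## 3. Algorithm: CAIPWL

The oracle score and the oracle value estimate are

$$
\Gamma=\mu(X)+\frac{Y-\mu_A(X)}{e_A(X)}A,\qquad \tilde Q(\pi)=\mathbb P_n\langle\pi(X),\Gamma\rangle .
$$

CAIPWL divides the data into a fixed number $K$ of equal folds. On each fold it forms scores $\hat\Gamma$ from estimates $\hat\mu,\hat e$ fitted on the other folds. It returns a maximizer $\hat\pi_{\rm C}\in\Pi$ of $\hat Q(\pi)=\mathbb P_n\langle\pi(X),\hat\Gamma\rangle$.

**Definition 2.** With maxima taken over folds, let

$$
\mathrm{err}_n^2=\max\mathbf E\|\hat\Gamma-\Gamma\|^2,\qquad \mathrm{bias}_n=\max\mathbf E\sum_a|\hat\mu_a(X)-\mu_a(X)|\Big|1-\frac{e_a(X)}{\hat e_a(X)}\Big| .
$$

The following is a quantitative form of Lemma 3 of ZAW. All lemmas are proved in the appendix.

**Lemma 1.** $\mathbf E\sup_\Pi|\hat Q-\tilde Q|\le C(1+\kappa(\Pi))\,\mathrm{err}_n\sqrt{K/n}+\mathrm{bias}_n$.

**Remark 1.** Suppose that $d$ and $\eta$ are fixed, $|\hat\mu_a|\le1$ and $\hat e_a\ge\eta$. Then $\mathrm{err}_n\to0$ if both estimates are consistent in mean square. The product condition of ZAW (their Assumption 2) gives $\mathrm{bias}_n=o(n^{-1/2})$ by Cauchy–Schwarz.

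## 4. Exact Minimax Regret with Decision Trees

### 4.1. Decision Trees

A tree of depth $L\ge2$ has $m=2^{L-1}$ leaves and $m-1$ branch nodes. Each branch node tests whether one of the $p$ features is below a threshold, and each leaf carries an action. We denote this class by $\Pi_L$ and put

$$
H=(m-1)\log p+m\log d .
$$

**Lemma 2.** For every probability measure $\nu$ and $\epsilon\in(0,1]$, the class $\Pi_L$ has an $\epsilon$-cover in the distance $\nu(\pi\ne\pi')$ of size at most $e^H(8/\epsilon)^m$. In particular, $\kappa(\Pi_L)\le C\sqrt H$.

We measure noise by a pointwise version of $V_*=\sup_{\pi,\pi'}\mathbf E\langle\Gamma,\pi(X)-\pi'(X)\rangle^2$.

**Assumption 2.** For fixed $\eta_0,\sigma\in(0,1]$, we have $\eta=\eta_0/d$ and

$$
\mathbf E[\langle\Gamma,z\rangle^2\mid X]\le\sigma^2d\,\|z\|^2\quad\text{whenever }\textstyle\sum_az_a=0 .
$$

**Remark 2.** Assumption 2 implies $V_*\le2\sigma^2d$. It holds in every balanced experiment with $|Y(a)|\le\sigma$, since then

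$$
\mathbf E[\langle\Gamma,z\rangle^2\mid X]=\langle\mu,z\rangle^2+d\sum_az_a^2\,\mathrm{Var}(Y(a)\mid X)\le d\sum_az_a^2\,\mathbf E[Y(a)^2\mid X].
$$

### 4.2. Main Regret Bound

**Definition 3.** Let

$$
\Psi=\begin{cases}\sqrt{(1-1/d)H},&d<m,\\ \sqrt H,&d\ge m,\ p\le d^m,\\ \sqrt{\log d}+\frac{m-1}{\sqrt m}\sqrt{\log p},&d\ge m,\ p>d^m.\end{cases}
$$

Let $\rho=1$ if $d\ge m$, if $d$ divides $m$, or if $m=4$. Otherwise let $\rho=1-(m+1)/(4m^2)$.

In the last case $m\ge8$, so $\sqrt\rho>0.98$ always holds. We also have

$$
\Big(1-\frac1{\min(d,m)}\Big)H\le\Psi^2\le H. \tag{1}
$$

In the third case of the definition, the left inequality follows by expanding the square and using $\log p>m\log d$. The right one is Cauchy–Schwarz.

Let $\mathcal P$ be the set of distributions satisfying Assumptions 1 and 2. Let $\mathcal P^\circ\subset\mathcal P$ consist of the balanced experiments in which a tree in $\Pi_L$ is optimal among all policies and $\mathbf E\|\mu(X)\|^2\le4dH/n$.

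**Theorem 1.** Let $L,p,d$ depend on $n$ in any way such that $pd\to\infty$ and $dH/n\to0$.

1. Along any sequence of distributions in $\mathcal P$ with $\mathrm{err}_n^2=o(d)$ and $\mathrm{bias}_n=o(\sqrt{dH/n})$,
$$\mathbf E R(\hat\pi_{\rm C})\le(1+o(1))\,\sigma\Psi\sqrt{2d/n}.$$
2. With the infimum over all learners, including those that return policies outside $\Pi_L$,
$$\inf_{\hat\pi}\sup_{\mathcal P^\circ}\mathbf ER(\hat\pi)\ge(\sqrt\rho-o(1))\,\sigma\Psi\sqrt{2d/n}.$$

On $\mathcal P^\circ$, the estimates $\hat\mu=0$ and $\hat e=1/d$ give $\mathrm{bias}_n=0$ and $\mathrm{err}_n^2=(d-1)\mathbf E\|\mu\|^2=o(d)$. The hard distributions therefore meet the conditions of part 1.

**Corollary 1.** Under the same growth conditions, suppose $\rho\to1$. The minimax regret over all balanced experiments with outcomes in $[-1,1]$ is $(1+o(1))\Psi\sqrt{2d/n}$.

### 4.3. Regret Bound for CAIPWL

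*Proof of Theorem 1, part 1.* For $z:\mathcal X\to\mathbb R^d$, write $\nu_n(z)=(\mathbb P_n-P)\langle z(X),\Gamma\rangle$. If each $z(x)$ is a difference of two probability vectors, then

$$
|\langle z(X),\Gamma\rangle|\le U:=3/\eta,\qquad \mathbf E\langle z(X),\Gamma\rangle^2\le\sigma^2d\,\mathbf E\|z(X)\|^2. \tag{2}
$$

Call a term negligible if it is $o(\sqrt{dH/n})$. By (1), such terms do not affect the claim. Both $UH/n$ and $\sqrt{dm/n}$ are negligible, the latter because $m\log(pd)\le2H$.

*Step 1: Passing to oracle scores.* For fixed $\pi\in\Pi_L$, the inequality $\hat Q(\hat\pi_{\rm C})\ge\hat Q(\pi)$ gives

$$
Q(\pi)-Q(\hat\pi_{\rm C})\le\nu_n(\hat\pi_{\rm C})-\nu_n(\pi)+2\sup|\hat Q-\tilde Q| .
$$

Since $\mathbf E\nu_n(\pi)=0$, Lemmas 1 and 2 bound $\mathbf ER(\hat\pi_{\rm C})$ by $\mathbf E\sup_{\Pi_L}\nu_n$ plus a negligible term.

*Step 2: Passing to a finite class.* Fix $\epsilon\in(0,1)$. Let $\Pi'$ be the cover in Lemma 2 for the law of $X$, and let $\pi'\in\Pi'$ approximate $\pi$. The functions $\langle\pi-\pi',\Gamma\rangle$ have envelope $U$ and second moment at most $2\sigma^2d\epsilon$. Their uniform $L^2$ covering number at radius $xU$ is at most

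$$
N_H(x^2/16,\Pi_L)^2\le(12pd/x)^{4m}.
$$

For large $n$, inequality (A2) in the appendix therefore gives

$$
\mathbf E\sup_\pi|\nu_n(\pi-\pi')|\le C\sigma\sqrt{\epsilon dH/n}+CUH/n .
$$

*Step 3: Centering the trees.* Let $\bar u$ be the uniform distribution on actions. Subtracting $\nu_n(\bar u)$ does not change the expected maximum, and $\|\pi(x)-\bar u\|^2=1-1/d$. By (2) and (A1), up to negligible terms,

$$
\mathbf E\max_{\Pi'}\nu_n\le\sigma\sqrt{2d/n}\,\sqrt{(1-1/d)H}.
$$

This suffices in the first two cases of Definition 3.

In the third case, put $\lambda=\sqrt{m\log d/\log p}<1$. For each tree, choose a set $S$ of exactly $m$ actions containing its leaf labels, and let $u_S$ be uniform on $S$. Write

$$
\pi-\bar u=(1-\lambda)(u_S-\bar u)+\big[\pi-(1-\lambda)u_S-\lambda\bar u\big].
$$

There are at most $d^m$ vectors $u_S-\bar u$, each of squared norm at most $1/m$. Since $\pi(x)-u_S$ is orthogonal to $u_S-\bar u$, the bracket has squared norm at most

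$$
1-\frac1m+\frac{\lambda^2}{m}=\frac{H}{m\log p}.
$$

Apply (A1) to the two pieces separately. Up to negligible terms, the expected maximum is at most $\sigma\sqrt{2d/n}$ times

$$
(1-\lambda)\sqrt{\log d}+\frac{H}{\sqrt{m\log p}}=\Psi .
$$

Letting $n\to\infty$ and then $\epsilon\downarrow0$ completes the proof. ∎

The argument uses only (2) and the unbiasedness of the scores. In a balanced experiment, both hold with $\sigma=1$ for the known scores $dYA$. This proves the upper bound in Corollary 1, and part 2 gives the lower bound.

### 4.4. Lower Bound for All Learners

We hide a random tree in the outcomes. A learner might identify part of it, such as its root, without identifying the rest. To reach the exact constant, we need every set of nodes to carry at most its proportional share of the signal.

Suppose that each branch node $u$ tests its own independent uniform feature, with binary result $\xi_u$. For a tree $T$ and a set $S$ of branch nodes, put

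$$
q=\mathbf E\,T(X),\qquad c=1-\|q\|^2,\qquad V(S)=\mathbf E\big\|\mathbf E[T(X)\mid\xi_S]-q\big\|^2 .
$$

**Lemma 3.** Thresholds and leaf labels can be chosen so that $c\ge1/2$, $c\ge\rho(1-1/\min(d,m))$, and

$$
V(S)\le\frac{c\,|S|}{m-1}\quad\text{for every }S.
$$

If $d\ge m$, one may take thresholds $1/2$ and any distinct labels, in which case $V(S)\le|S|/m$.

*Proof of Theorem 1, part 2.* By passing to subsequences, we may assume that each of $m$ and $d$ is constant or tends to infinity. In Steps 1–4, $m$ is constant. Fix $\gamma\in(0,1)$.

*Step 1: The prior.* Let $X$ be uniform on $[0,1]^p$, and let $A$ be uniform and independent of $X$. Give the branch nodes disjoint pools of $e^\alpha=\lfloor p/(m-1)\rfloor$ features. Each node draws its feature uniformly and independently from its pool.

- *Case A: $d$ is constant.* Use the thresholds and labels of Lemma 3. Here $\alpha\to\infty$, and we call the branch nodes *key*.
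- *Case B: $d\to\infty$.* Use thresholds $1/2$. Give the leaves disjoint pools of $e^\beta=\lfloor d/m\rfloor$ actions, and let each leaf draw its action uniformly and independently. Here $\beta\to\infty$, and we call the leaves *key*. If $p<m-1$, replace the random features by a fixed partition of the first feature into $m$ equal intervals, and set $\alpha=0$.

Write $T_u$ for the draw at node $u$, $T$ for the resulting tree, and $q$ for its action distribution. For $0\le\delta_0\le\delta$ chosen below, define

$$
f_T(x)=\delta(T(x)-q)+\delta_0q,
$$

and write $f_T(x,a)$ for its coordinates. They are bounded by $\delta$ in absolute value. Let $Y=\sigma\varepsilon$, where $\varepsilon\in\{\pm1\}$ has conditional mean $f_T(X,A)$.

The coordinate of $f_T(x)$ at $T(x)$ is nonnegative and the others are nonpositive. Hence $T$ is optimal among all policies, and

$$
Q_T(T)=\sigma\big(\delta c+\delta_0(1-c)\big),\qquad \mathbf E\|f_T(X)\|^2\le\delta^2. \tag{3}
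$$

*Step 2: The signal carried by part of the tree.* For a set $S$ of nodes that make draws, let $M_S$ be the product of their pool sizes. Obtain $f_S$ from $f_T$ by averaging over the drawn features at branch nodes outside $S$. In Case B, also set to zero the coordinates belonging to leaves outside $S$. We will arrange that

$$
\frac n{2d}\,\mathbf E\|f_S(X)\|^2\le(1-\gamma)\log M_S\quad\text{for every }S. \tag{4}
$$

Write $(\delta,\delta_0)=(t,t_0)\sqrt{2(1-\gamma)d/n}$. In Case A, take $t^2=(m-1)\alpha/c$ and $t_0=0$. Then (4) follows from Lemma 3.

In Case B, suppose that $S$ has $i$ branch nodes and $j$ leaves, so that $\log M_S=i\alpha+j\beta$. Lemma 3 gives

$$
\mathbf E\|f_S\|^2\le\delta^2i/m+\delta_0^2j/m^2 .
$$

If $\alpha>m\beta$, take $t^2=m\alpha$ and $t_0^2=m^2\beta$, and (4) follows.

If $\alpha\le m\beta$, take $t^2=t_0^2=(m-1)\alpha+m\beta$. Now $f_T=\delta T$, so Jensen's inequality also gives $\mathbf E\|f_S\|^2\le\delta^2j/m$. Combine the two bounds with weights $\lambda=m\alpha/t^2\in[0,1]$ and $1-\lambda$. (When $\alpha=0$, only the second is used.) Then (4) follows from

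$$
t^2\Big[\lambda\Big(\frac im+\frac j{m^2}\Big)+(1-\lambda)\frac jm\Big]=i\alpha+j\beta .
$$

In all cases $t^2\le2H$, so $\delta^2\le4dH/n\to0$. By (3) and Remark 2, the distributions lie in $\mathcal P^\circ$. For the three choices above, $tc+t_0(1-c)$ equals, respectively,

$$
\sqrt{c(m-1)\alpha},\qquad \frac{m-1}{\sqrt m}\sqrt\alpha+\sqrt\beta,\qquad \sqrt{(m-1)\alpha+m\beta}.
$$

Since $\alpha=\log p+O(1)$ and $\beta=\log d+O(1)$, and the last two expressions agree at $\alpha=m\beta$,

$$
Q_T(T)\ge\big(\sqrt{\rho(1-\gamma)}-o(1)\big)\,\sigma\Psi\sqrt{2d/n}. \tag{5}
$$

*Step 3: No key draw can be guessed.* Let $\mathbf E_0$ denote expectation when the $\varepsilon_i$ are independent fair signs. The likelihood ratio of $T$ is

$$
\Lambda_T=\prod_{i=1}^n\big(1+\varepsilon_if_T(X_i,A_i)\big).
$$

Define $\Lambda_S$ in the same way from $f_S$. Fix a key node $u$ and a set $S\ni u$, so that $M_S\to\infty$.

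Under the true law, $\mathbf E[\varepsilon f_S(X,A)]=\mathbf Ef_S(X,A)^2=\mathbf E\|f_S\|^2/d$. For $|x|\le1/2$, we have $\log(1+x)\le x-x^2/2+|x|^3/3$ and $|\log(1+x)|\le2|x|$. Together with (4), these show that given $T$, the variable $\log\Lambda_S$ has mean at most $(1+\delta)(1-\gamma)\log M_S$ and variance at most $8\log M_S$. By Chebyshev's inequality,

$$
\Lambda_S/M_S\to0\quad\text{in probability}. \tag{6}
$$

Let $M$ be the total number of trees in the prior, and put $W_k=M^{-1}\sum_{T':T'_u=k}\Lambda_{T'}$. Let $\mathcal G$ be generated by $T$, all the $A_i$, the feature columns used by $T$, and the signs $\varepsilon_i$. In Case B, include $\varepsilon_i$ only when $A_i$ is an action of $T$.

Given $\mathcal G$, the remaining features are independent uniforms and the remaining signs are independent and fair. The pools are disjoint, so a tree $T'$ whose draws agree with those of $T$ exactly on $S$ satisfies $\mathbf E[\Lambda_{T'}\mid\mathcal G]=\Lambda_S$. Such trees form a fraction at most $1/M_S$ of all trees. Therefore

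$$
\mathbf E[W_{T_u}\mid\mathcal G]\le\sum_{S\ni u}\Lambda_S/M_S .
$$

The number of terms is bounded. By (6) and the conditional Markov inequality, $W_{T_u}\to0$ in probability.

For any guess $\hat k$ based on the data and any $x>0$, a change of measure gives

$$
\mathbf P[\hat k=T_u,\ W_{T_u}\le x]=\sum_k\mathbf E_0\big[W_k\mathbf 1\{\hat k=k,\ W_k\le x\}\big]\le x .
$$

Hence $\mathbf P[\hat k=T_u]\to0$, uniformly over guesses.

*Step 4: No policy collects the signal.* Draw $T'$ from the posterior, independently of $T$ given the data. Let $\bar f$ be the posterior mean of $f_T$. For any learner and a fresh $X$,

$$
\mathbf E\,Q_T(\hat\pi)=\sigma\,\mathbf E\langle\hat\pi(X),\bar f(X)\rangle\le\sigma\sqrt{\mathbf E\|\bar f(X)\|^2}=\sigma\sqrt{\mathbf E\langle f_T(X),f_{T'}(X)\rangle}.
$$

By Step 3, $T$ and $T'$ differ at every key node with probability tending to one. On this event the inner product has mean zero over $X$. Indeed, the two vectors are independent and centered in Case A, and they have disjoint supports in Case B. Off this event the mean is at most $\delta^2$, by (3).

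Thus $\mathbf EQ_T(\hat\pi)\le o(\sigma\delta)$, whereas $Q_T(T)\ge\sigma\delta/2$. The Bayes regret therefore satisfies the bound in (5). Letting $\gamma\downarrow0$ proves the claim for constant $m$.

*Step 5: Growing depth.* Suppose $m\to\infty$. Fix a large power of two $m_0$, and put $J=m/m_0$. Let $H_0,\Psi_0,\rho_0$ refer to trees with $m_0$ leaves.

Use the top layers of the tree to cut the first feature into $J$ equal intervals. In each interval, rescale that feature and plant an independent copy of the above prior, with $m_0$ leaves and designed for $n_0=\lceil(1+\gamma)n/J\rceil$ observations. Since

$$
(1-1/m_0)H\le JH_0\le H,
$$

we have $dH_0/n_0\le dH/n$. So Steps 1–4 apply, and the distributions lie in $\mathcal P^\circ$.

The regret is the average of the nonnegative regrets in the $J$ intervals. Data from other intervals carry no information about a given interval's tree. As $n/J\to\infty$, a given interval receives at most $n_0$ observations with probability tending to one. The Bayes regret is consequently at least

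$$
\Big(\sqrt{\rho_0\tfrac{1-\gamma}{1+\gamma}}-o(1)\Big)\,\sigma\sqrt J\,\Psi_0\sqrt{2d/n}.
$$

Eventually $J\Psi_0^2\ge(1-1/m_0)^2\Psi^2$. This follows from Definition 3 if $d$ is constant and $m_0>d$, and from (1) if $d\to\infty$. Let $m_0\to\infty$ and $\gamma\downarrow0$. ∎

### 4.5. Comparisons

The distributions constructed above have $V_*=(2+o(1))\sigma^2d$. On them, the regret in Theorem 1 reads $\Psi\sqrt{V_*/n}$.

The tree bound of ZAW is built on the logarithm $H$ of the number of ways to assign features and actions to nodes. When $d\ge m$ and $p\le d^m$, this count is exactly the right complexity, with coefficient $1$ in place of $54.4\sqrt2\approx77$. Elsewhere it can overstate the regret by up to a further factor $\sqrt2$. Their bound holds with high probability and involves only $V_*$, while ours holds in expectation and uses Assumption 2.

The transition has a simple source. Trees with the same leaf actions share the component $u_S$, which accounts for about a fraction $1/m$ of their variance. Once $p>d^m$, the choice of actions accounts for less than a fraction $1/m$ of $H$. The two choices then contribute separate square roots.

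## 5. Worst-Case Efficiency over General Policy Classes

We now ask how far CAIPWL can be from optimal for other classes, or near a particular distribution. We use local asymptotics, as in Hirano and Porter (2009).

Fix a law $P_0$ of $O$ satisfying Assumption 1, and a class with $\kappa(\Pi)<\infty$. Let $\mathcal H_r=\{h:P_0h=0,\ |h|\le r\}$. For $h\in\mathcal H_r$ and $n>r^2$, let $P_{n,h}$ have density $1+h/\sqrt n$ with respect to $P_0$. Its values $Q_{n,h}$ and regrets $R_{n,h}$ are identified by unconfoundedness.

**Definition 4.** The local regret of a sequence of learners is

$$
\mathcal R(\hat\pi)=\sup_r\,\limsup_{n\to\infty}\,\sup_{h\in\mathcal H_r}\sqrt n\,\mathbf E_{n,h}R_{n,h}(\hat\pi_n).
$$

Let $\mathcal R^*$ be its infimum over learners with values in $\Pi$. These learners may depend on $P_0$.

**Assumption 3.** For each $r$, $\mathrm{err}_n\to0$ and $\sqrt n\,\mathrm{bias}_n\to0$ uniformly over $P_{n,h}$ with $h\in\mathcal H_r$.

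Let $\Gamma^0$, $Q_0$ and $R_0$ be the score, value and regret under $P_0$. Put $\psi_\pi=\langle\pi(X),\Gamma^0\rangle-Q_0(\pi)$. Let $G$ be the centered Gaussian process with covariance $P_0(\psi\psi')$. By (A3), the $L^2(P_0)$ closure of $\{\psi_\pi\}$ is compact, and $G$ has continuous paths on it.

**Definition 5.** Let $\mathcal K_\epsilon$ be the closure of $\{\psi_\pi:R_0(\pi)\le\epsilon\}$. Put $\mathcal K=\bigcap_{\epsilon>0}\mathcal K_\epsilon$ and $w=\mathbf E\max_{\mathcal K}G$.

These compact sets are nested, so $\mathcal K_\epsilon\to\mathcal K$ in Hausdorff distance and $\mathbf E\max_{\mathcal K_\epsilon}G\to w$.

**Theorem 2.** Let $\varphi=(1+\sqrt5)/2$, and let Assumptions 1 and 3 hold.

1. For every $P_0$ and $\Pi$ as above,
$$\varphi^{-5/2}w\le\mathcal R^*\le\mathcal R(\hat\pi_{\rm C})\le w.$$
2. For every $d$, there are a balanced experiment $P_0$ and a finite class $\Pi$ with $d$ actions such that $\mathcal R^*>0$ and
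$$\mathcal R(\hat\pi_{\rm C})\ge(\varphi^{5/2}-C/d)\,\mathcal R^*.$$

Since regret scales as $n^{-1/2}$, the supremum of the sample-size inefficiency of CAIPWL is exactly $\varphi^5=(11+5\sqrt5)/2$. The constant comes from

$$
\max_{\tau\ge0}\Big(\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Big)=\varphi^{-5/2}, \tag{7}
$$

where the first-order condition is $\tau^4+\tau^2=1$.

### 5.1. A Lower Bound for Every Class

*Proof of Theorem 2, part 1.*

*Step 1: Local expansion.* Fix $r$. The nuisance functions of $P_{n,h}$ differ uniformly from those of $P_0$ by $O(n^{-1/2})$. The bias identity (10) in the appendix shows that $Q_{n,h}(\pi)=P_{n,h}\langle\pi,\Gamma^0\rangle+O(1/n)$. Hence, uniformly in $\pi$ and $h\in\mathcal H_r$,

$$
Q_{n,h}(\pi)=Q_0(\pi)+n^{-1/2}P_0(h\psi_\pi)+O(1/n). \tag{8}
$$

Put $Z_n=\sqrt n(\hat Q-Q_{n,h})$. Apply Lemma 1 to $\hat\Gamma$ and to $\Gamma^0$. It shows that $Z_n(\pi)$ equals $\sqrt n(\mathbb P_n-P_{n,h})\psi_\pi$ up to an error whose supremum over $\pi$ tends to zero in mean.

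Couple $O\sim P_{n,h}$ and $O'\sim P_0$ so that $\mathbf P[O\ne O']\le r/\sqrt n$. Apply (A3) to the two scores multiplied by $\mathbf 1\{O\ne O'\}$. This lets us replace the last process by the empirical process of the $O'_i$, with an error of the same kind. Thus, along any sequence $h_n\in\mathcal H_r$, the process $Z_n$ converges weakly to $\pi\mapsto G(\psi_\pi)$. Also, $\sup|Z_n|$ is uniformly integrable and $\sup_\pi|\mathbf EZ_n(\pi)|\to0$.

*Step 2: The regret of CAIPWL.* Choose a nonrandom $\pi_n$ with $R_{n,h}(\pi_n)\le1/n$. Then

$$
\sqrt n\,R_{n,h}(\hat\pi_{\rm C})\le Z_n(\hat\pi_{\rm C})-Z_n(\pi_n)+n^{-1/2}.
$$

By this inequality and (8), $R_0(\hat\pi_{\rm C})\to0$ in probability. Step 1 now gives $\mathcal R(\hat\pi_{\rm C})\le\mathbf E\max_{\mathcal K_\epsilon}G$ for every $\epsilon>0$.

*Step 3: Finite-dimensional alternatives.* Assume $w>0$. Apply Gram–Schmidt to a countable dense subset of $\mathcal K$ to obtain bounded, centered, orthonormal functions $h_1,h_2,\dots$. Let $\mathcal Z\subset\mathbb R^N$ be the set of the first $N$ coordinates of elements of $\mathcal K$. Put

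$$
F(\theta)=\max_{z\in\mathcal Z}\langle\theta,z\rangle,\qquad \ell(\theta,z)=F(\theta)-\langle\theta,z\rangle .
$$

Take $h=\sum_{j\le N}\theta_jh_j$ with $\|\theta\|\le b$. By (8) and the definition of $\mathcal K$,

$$
\sqrt n\,R_{n,h}(\pi)\ge F(\theta)+\sqrt n\,R_0(\pi)-P_0(h\psi_\pi)-o(1).
$$

If $R_0(\pi)\le n^{-1/4}$, then $\psi_\pi$ is within $o(1)$ of $\mathcal K$. Otherwise $\sqrt nR_0(\pi)$ exceeds all the other terms for large $n$. In either case there is a $z\in\mathcal Z$, not depending on $\theta$, such that

$$
\sqrt n\,R_{n,h}(\pi)\ge\ell(\theta,z)-o(1),
$$

uniformly in $\pi$ and $\|\theta\|\le b$.

*Step 4: A normal prior.* Let $\nu=\mathcal N(0,\tau^2I_N)$, and let $\Lambda_n(\theta)$ be the likelihood ratio against $P_0$. By Step 3, the maximal scaled regret of any learner is at least

$$
\mathbf E_{P_0}\min_{z\in\mathcal Z}\int_{\|\theta\|\le b}\Lambda_n(\theta)\,\ell(\theta,z)\,\nu(d\theta)-o(1).
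$$

Taylor expansion gives $\log\Lambda_n(\theta)=\langle\theta,S_n\rangle-\|\theta\|^2/2+o_p(1)$ uniformly on the ball, where $S_n$ converges in law to $g\sim\mathcal N(0,I_N)$. Apply Fatou's lemma as $n\to\infty$. Then let $b\to\infty$, using monotone convergence and the bound $0\le\ell(\theta,z)\le\|\theta\|\operatorname{diam}\mathcal Z$.

We find that $\mathcal R^*$ is at least the Bayes risk for the loss $\ell$ when $\theta\sim\nu$ and one observes $y=\theta+g$. The posterior mean is $\tau^2y/(1+\tau^2)$, and $F$ is positively homogeneous. So this risk is

$$
\mathbf EF(\theta)-\mathbf EF(\mathbf E[\theta\mid y])=\Big(\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\Big)\mathbf EF(g).
$$

Approximating $\mathcal K$ by finite subsets shows that $\sup_N\mathbf EF(g)\ge w$. Equation (7) completes the proof. ∎

### 5.2. Sharpness for Policies with Quotas

Give the actions dose levels $\omega_1<\dots<\omega_d$, and let $\chi$ round a real number to the nearest level. The levels can be chosen so that, for a standard normal $\zeta$,

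$$
\epsilon_d^2:=\mathbf E(\chi(\zeta)-\zeta)^2\le C/d^2
$$

(Graf and Luschgy 2000, Theorem 6.2). Define $z^\circ\in\mathbb R^N$ by $z^\circ_j=\chi(\Phi^{-1}(j/(N+1)))$. Now let $\mathcal Z$ be the set of permutations of $z^\circ$. Its elements assign doses to $N$ groups with a fixed quota for each dose.

Let $F(y)=\max_{z\in\mathcal Z}\langle y,z\rangle$. The maximizer $\hat z(y)$ assigns doses in the order of the coordinates of $y$. Put

$$
\mathrm{reg}(\theta)=F(\theta)-\mathbf E\langle\theta,\hat z(\theta+g)\rangle,\qquad g\sim\mathcal N(0,I_N).
$$

**Lemma 4.** For fixed $d$, as $N\to\infty$,

$$
\mathbf EF(g)\ge(1-\epsilon_d-o(1))N,\qquad \sup_{\theta\in\mathbb R^N}\mathrm{reg}(\theta)\le(\varphi^{-5/2}+2\epsilon_d+o(1))N .
$$

*Proof of Theorem 2, part 2.* By enlarging $C$, we need only prove the inequality when $\epsilon_d<1/2$.

*Step 1: The instance.* Let $X=(J,B)$, where the group $J$ is uniform on $\{0,\dots,N\}$ and $B$ is an independent fair sign. The experiment is balanced, and $Y(a)=B\omega_a/\max_{a'}|\omega_{a'}|$.

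Policies may use $J$ but not $B$, so a policy is a vector of doses $z\in\mathbb R^{N+1}$. Let $\Pi'=\{(\omega_d,z):z\in\mathcal Z\}$. Let $\Pi$ consist of $\Pi'$ and the *status quo* $(\omega_1,z^\circ)$.

Every policy has value zero under $P_0$. The functions $h_j=\sqrt{N+1}\,B\,\mathbf 1\{J=j\}$ are orthonormal, and $\psi_z$ is a fixed positive multiple of $\sum_jz_jh_j$. We divide all regrets by this multiple, which does not affect their ratio.

By Step 1 of Section 5.1, any sequence in $\mathcal H_r$ has a subsequence along which the scaled values converge to $\langle\theta,z\rangle$ for some $\theta\in\mathbb R^{N+1}$. Their estimates converge jointly in law to $\langle\theta+g,z\rangle$. Every $\theta$ arises, by taking $h=\sum_j\theta_jh_j$. Ties have limiting probability zero, so expected regrets converge as well.

*Step 2: CAIPWL abandons a better status quo.* Take $\theta_0=-(1-2\epsilon_d)N/(\omega_d-\omega_1)$, and let all other coordinates be zero. Every policy in $\Pi'$ then has regret $(1-2\epsilon_d)N$. With $g'=(g_1,\dots,g_N)$, CAIPWL selects such a policy when

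$$
F(g')-\langle g',z^\circ\rangle+(\omega_d-\omega_1)g_0>(1-2\epsilon_d)N .
$$

The left side is an $O(\sqrt N)$-Lipschitz function of $g$, so its variance is $O(N)$. By Lemma 4, the event has probability tending to one as $N\to\infty$. Hence

$$
\mathcal R(\hat\pi_{\rm C})\ge(1-2\epsilon_d-o(1))N.
$$

*Step 3: A better learner.* Hold out a fraction $N^{-1/2}$ of the data, and run CAIPWL over $\Pi'$ on the rest. Use the held-out data to compare the result with the status quo, and return the policy with the larger estimate.

The regret is at most the regret within $\Pi'$ plus the absolute error of this one comparison. Since the dose vectors have diameter $O(\sqrt N)$,

$$
\mathcal R^*\le\frac{\sup_\theta\mathrm{reg}(\theta)}{\sqrt{1-N^{-1/2}}}+O(N^{3/4})\le(\varphi^{-5/2}+2\epsilon_d+o(1))N .
$$

Part 1 gives $\mathcal R^*>0$. Taking $N$ large and using $\epsilon_d\le C/d$ proves the claim. ∎

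**Remark 3.** The example is extreme in one respect. Outcomes are determined by the features and the action, so all uncertainty about values concerns the composition of the population. Having many actions allows the quotas to approximate a normal distribution.

## 6. Conclusion and Future Work

For trees with many features or actions, the worst-case regret of CAIPWL cannot be improved to first order, except possibly by less than 2% when $\rho<1$. For general classes and local comparisons, another learner can save a factor approaching $\varphi^5$ in sample size, and no more.

Three constants remain undetermined. The first is the tree constant when $m\ge8$ is fixed and $d<m$ does not divide $m$. The second is the tree constant when both $p$ and $d$ stay bounded. The third is the worst local inefficiency for a fixed number of actions. In particular, we do not know whether it is below $\varphi^5$ for two actions.

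## References

Athey, S., S. Wager (2021). Policy learning with observational data. *Econometrica* 89.

Bolthausen, E., N. Kistler (2006). On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16.

Borell, C. (2003). The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* 337.

Boucheron, S., G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Chernoff, H., I. R. Savage (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29.

Chernozhukov, V., D. Chetverikov, K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46.

Di, Q., Q. Zhao, K. Ji, Q. Gu (2026). Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.

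Fang, Y., G. Ridder, H. Xie (2025). Improving on a lottery: Efficient estimation of optimal assignment rules. arXiv:2512.19230.

Graf, S., H. Luschgy (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Gupta, V., P. Rusmevichientong (2021). Small-data, large-scale linear optimization with uncertain objectives. *Management Sci.* 67.

Hirano, K., J. Porter (2009). Asymptotics for statistical treatment rules. *Econometrica* 77.

Joo, J. (2025). Selecting the best arm in one-shot multi-arm RCTs. arXiv:2509.03796.

Kitagawa, T., A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.

Kontorovich, A., I. Pinelis (2019). Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. *Ann. Statist.* 47.

Manski, C., A. Tetenov (2016). Sufficient trial size to inform clinical practice. *Proc. Natl. Acad. Sci.* 113.

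Raiffa, H., R. Schlaifer (1961). *Applied Statistical Decision Theory*. Harvard University.

Smith, J., R. Winkler (2006). The optimizer's curse. *Management Sci.* 52.

Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2.

Steinberg, Y. (1998). Resolvability theory for the multiple-access channel. *IEEE Trans. Inform. Theory* 44.

Stoye, J. (2009). Minimax regret treatment choice with finite samples. *J. Econometrics* 151.

van der Vaart, A., J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Verdú, S., T. S. Han (1994). A general formula for channel capacity. *IEEE Trans. Inform. Theory* 40.

Xu, Z., S. Ghosh, Y. S. Tan (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.

Yang, H., M. Yuan (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

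Zhan, R., Z. Ren, S. Athey, Z. Zhou (2021). Policy learning with adaptively collected data. arXiv:2105.02344.

Zhou, Z., S. Athey, S. Wager (2018). Offline multi-action policy learning: Generalization and optimization. arXiv:1810.04778.

## Appendix. Auxiliary Results and Missing Proofs

### A. Auxiliary Results

Let $\mathcal F$ be a countable class with $|f|\le U$ and $Pf^2\le s^2\le U^2$ for all $f\in\mathcal F$.

**(A1)** If $\mathcal F$ is finite, then

$$
\mathbf E\max_{\mathcal F}(\mathbb P_n-P)f\le s\sqrt{2\log|\mathcal F|/n}+U\log|\mathcal F|/n .
$$

This is the maximal form of Bernstein's inequality (Boucheron et al. 2013, Corollary 2.6 and Theorem 2.10).

**(A2)** Suppose that for every finitely supported probability measure and every $x\in(0,1]$, the $L^2$ covering number of $\mathcal F$ at radius $xU$ is at most $(D/x)^v$, with $D\ge e$ and $v\ge1$. Then

$$
\mathbf E\sup_{\mathcal F}|(\mathbb P_n-P)f|\le C\Big(s\sqrt{\frac{v\log(DU/s)}n}+\frac{Uv\log(DU/s)}n\Big)
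$$

(Chernozhukov et al. 2014, Corollary 5.1).

**(A3)** If $\kappa(\Pi)<\infty$ and $(X_i,W_i)$ are iid with $\mathbf E\|W\|^2<\infty$, then $\{\langle\pi(X),W\rangle:\pi\in\Pi\}$ is a Donsker class and

$$
\Big(\mathbf E\sup_\pi\big|\sqrt n(\mathbb P_n-P)\langle\pi(X),W\rangle\big|^2\Big)^{1/2}\le C(1+\kappa(\Pi))\big(\mathbf E\|W\|^2\big)^{1/2}.
$$

These are Theorems 2.5.2 and 2.14.1 of van der Vaart and Wellner (1996), with envelope $\|W\|$. To check their entropy condition, use $|\langle\pi-\pi',W\rangle|\le\sqrt2\|W\|\mathbf 1\{\pi\ne\pi'\}$ and reweight the measure by $\|W\|^2$.

### B. Proof of Lemma 1

Fix a fold and condition on the others. By unconfoundedness,

$$
\mathbf E[\hat\Gamma_a-\Gamma_a\mid X]=(\hat\mu_a(X)-\mu_a(X))\Big(1-\frac{e_a(X)}{\hat e_a(X)}\Big). \tag{10}
$$

The conditional mean of $\langle\pi(X),\hat\Gamma-\Gamma\rangle$ therefore contributes at most $\mathrm{bias}_n$, uniformly in $\pi$. Bound the centered part by (A3), with $W=\hat\Gamma-\Gamma$ and $n/K$ observations. Then average over folds. ∎

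### C. Proof of Lemma 2

Index the branch layers by $i=0,\dots,L-2$, and put $\epsilon_i=\epsilon2^i/m$. Keep the features and labels of a tree, and round its thresholds from the root downwards.

Consider a node in layer $i$. Let $E$ be the cell that reaches it in the already rounded tree, and let $j$ be its feature. Group the thresholds $b$ by the value of $\lfloor\nu(x_j<b\mid E)/\epsilon_i\rfloor$, and round to a fixed representative of each group. If $\nu(E)=0$, use a single group. There are at most $2/\epsilon_i$ groups. Since the sets $\{x_j<b\}$ are nested, rounding misroutes mass at most $\epsilon_i\nu(E)$ within $E$.

A point on which the two trees disagree is misrouted at some first node. The total mass of such points is at most $\sum_i\epsilon_i\le\epsilon$. The logarithm of the number of rounded trees is at most

$$
H+\sum_i2^i\log\frac{2m}{2^i\epsilon}\le H+m\log\frac1\epsilon+m\log2\sum_{k\ge1}\frac{k+1}{2^k}=H+m\log\frac8\epsilon .
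$$

The bound on $\kappa$ follows by integration, since $H\ge m\log2$. ∎

### D. Proof of Lemma 3

For a branch node $u$, let $b_u$ be its threshold and $w_u$ the probability of reaching it. Let $q_{u0},q_{u1}$ be the action distributions below its left and right children, and let $\xi_u=1$ denote a left turn. Telescoping along the path of $X$ gives

$$
T(X)-q=\sum_u\mathbf 1\{X\text{ reaches }u\}(\xi_u-b_u)(q_{u0}-q_{u1}).
$$

Conditioning on $\xi_S$ removes the terms with $u\notin S$. The remaining terms are orthogonal, because of any two distinct nodes, one is not an ancestor of the other. Hence

$$
V(S)=\sum_{u\in S}g_u\,k_u(S),\qquad g_u=w_ub_u(1-b_u)\|q_{u0}-q_{u1}\|^2,
$$

where $k_u(S)$ is the product, over ancestors of $u$ outside $S$, of the probability of turning towards $u$. Taking $S$ to be all branch nodes gives $\sum_ug_u=c$. Put $\bar g=c/(m-1)$.

If $(m,d)=(4,3)$, use threshold $1/2$ at the root, threshold $1/3$ at both children, and labels $1,2,1,3$. All three $g_u$ equal $2/9$ and $c=2/3$, which proves the claim.

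In all other cases, use thresholds $1/2$ and label the leaves cyclically modulo $d$. Sibling leaves have different labels, so $\max_aq_a\le1/2$ and $c\ge1/2$. If $d\ge m$, then $c=1-1/m$. If $d<m$ and $r=m\bmod d$, counting labels gives

$$
c=\Big(1-\frac1d\Big)\Big(1-\frac{r(d-r)}{(d-1)m^2}\Big).
$$

The required bound on $c$ follows from $r(d-r)/(d-1)\le(d+2)/4\le(m+1)/4$, or from $r=0$ when $d$ divides $m$.

Suppose $u$ has $2k$ leaves below it. The label counts of its children differ by one in exactly $2\operatorname{dist}(k,d\mathbb Z)$ coordinates and agree elsewhere. Thus

$$
g_u=\frac{\operatorname{dist}(k,d\mathbb Z)}{mk}\le\frac1m .
$$

Since $\operatorname{dist}(2k,d\mathbb Z)\le2\operatorname{dist}(k,d\mathbb Z)$, the value $g_u$ depends only on the layer and is nondecreasing with depth.

Let $S_0$ consist of the nodes of $S$ whose ancestors all lie in $S$. The fraction of a layer that belongs to $S_0$ is nonincreasing with depth. Chebyshev's sum inequality therefore gives $\sum_{S_0}g_u\le\bar g|S_0|$. Each node of $S\setminus S_0$ contributes at most $g_u/2\le1/(2m)\le\bar g$. Hence $V(S)\le\bar g|S|$. ∎

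### E. Proof of Lemma 4

*Step 1: A formula for the regret.* Put $a(s)=N^{-1}\mathbf E\langle g,\hat z(\theta+sg)\rangle$. The function $s\mapsto F(\theta+sg)$ is Lipschitz, with derivative $\langle g,\hat z(\theta+sg)\rangle$ almost everywhere. Therefore

$$
\frac{\mathrm{reg}(\theta)}N=\frac{F(\theta)-\mathbf EF(\theta+g)}N+a(1)=a(1)-\int_0^1a(s)\,ds .
$$

*Step 2: Replacing ranks by normal scores.* Let $J$ be uniform on $\{1,\dots,N\}$. The variable $y_J=\theta_J+sg_J$ has distribution function

$$
D_s(y)=\frac1N\sum_j\Phi\Big(\frac{y-\theta_j}s\Big).
$$

Put $v_s=\Phi^{-1}\circ D_s$, so that $v_s(y_J)$ is standard normal.

Given $J$ and $y_J$, the rank of $y_J$ has mean within $1$ of $ND_s(y_J)$ and variance at most $N/4$. The rank divided by $N+1$ is thus within $O(N^{-1/2})$ in $L^2$ of the uniform variable $D_s(y_J)$. The map $\chi\circ\Phi^{-1}$ is a bounded step function with $d-1$ jumps. It follows that

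$$
\|\hat z_J(\theta+sg)-v_s(y_J)\|_{L^2}\le\epsilon_d+o(1),
$$

uniformly in $\theta$ and $s>0$.

Let $I(s)=\mathbf Ev_s'(y_J)>0$. Gaussian integration by parts gives $\mathbf E[g_Jv_s(y_J)]=sI(s)$. By Cauchy–Schwarz,

$$
sI(s)\le1,\qquad |a(s)-sI(s)|\le\epsilon_d+o(1).
$$

At $\theta=0$ we have $I(1)=1$, which proves the first claim of the lemma.

*Step 3: The function $I(s)^{-2}-s^2$ is nondecreasing.* Write $v=v_s$. A dot denotes differentiation in $s^2$, and a prime denotes differentiation in $y$.

We have $(y-\max_j\theta_j)/s\le v\le(y-\min_j\theta_j)/s$. Hence $\Phi'(v)=\exp(-y^2/(2s^2)+O(1+|y|))$. Repeated differentiation of $D_s=\Phi(v)$ then bounds every derivative of $v$ by $\exp(O(1+|y|))$, locally uniformly in $s>0$. These bounds justify the differentiation under the integral and the integrations by parts, here and in Step 2.

The heat equation $\dot D=D''/2$ becomes $\dot v=(v''-vv'^2)/2$. Since $I=\int v'^2\Phi'(v)\,dy$, one integration by parts gives

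$$
\dot I=-\int\dot v\,(2v''-vv'^2)\Phi'(v)\,dy=-\frac12\int\big(2v''^2-3vv'^2v''+v^2v'^4\big)\Phi'(v)\,dy .
$$

A second gives $\int3vv'^2v''\Phi'(v)\,dy=-\int(1-v^2)v'^4\Phi'(v)\,dy$. Consequently,

$$
\dot I=-\int v''^2\Phi'(v)\,dy-\frac12\mathbf E\,v'(y_J)^3\le-\frac12I^3,
$$

where the last step is Jensen's inequality. Thus $I^{-2}$ has derivative at least $1$ with respect to $s^2$.

*Step 4: Conclusion.* Put $\tau^2=I(1)^{-2}-1\ge0$. Step 3 gives $I(s)\ge(\tau^2+s^2)^{-1/2}$ for $0<s\le1$. By (7),

$$
I(1)-\int_0^1sI(s)\,ds\le\frac1{\sqrt{1+\tau^2}}-\big(\sqrt{1+\tau^2}-\tau\big)=\tau-\frac{\tau^2}{\sqrt{1+\tau^2}}\le\varphi^{-5/2}.
$$

Steps 1 and 2 now give $\mathrm{reg}(\theta)/N\le\varphi^{-5/2}+2\epsilon_d+o(1)$, uniformly in $\theta$. ∎
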